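# Convergence and Memory Collapse in Variance-Based Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vSGD method of Schaul, Zhang and LeCun computes its step sizes from moving averages of the gradient and its square, and uses these step sizes to set the memory of the averages. Its convergence has been proved only for an idealized version with exact expectations. We analyze the method with its estimators and its memory rule. On the Gaussian noisy quadratic model, it converges almost surely, and the loss and the step sizes decay at order $1/t$. On a least squares problem with two data points, however, its memory collapses with positive probability and the iterates do not converge. A constant lower bound on the memory removes this failure. With that safeguard and noise of constant variance, the last iterate attains order $1/t$ on smooth Polyak–Łojasiewicz objectives, without knowledge of the Polyak–Łojasiewicz constant, the noise level or the horizon. No prescribed step size sequence has this property.

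**Keywords:** adaptive step sizes, stochastic gradient descent, moving averages, Lyapunov functions

## 1. Introduction

Consider minimizing a one-dimensional quadratic with curvature $h$ from an unbiased gradient estimate $g$. The step size that minimizes the expected loss after one step is
$$\frac1h\,\frac{(\mathbb E g)^2}{\mathbb E g^2}.$$
It is close to the Newton step size when the signal dominates, and it vanishes at the minimizer. Schaul, Zhang and LeCun (2013) turned this formula into an algorithm, vSGD, by replacing both expectations with moving averages. In every coordinate, it performs
$$
\begin{aligned}
m_t&=(1-\tau_t^{-1})m_{t-1}+\tau_t^{-1}g_t, & v_t&=(1-\tau_t^{-1})v_{t-1}+\tau_t^{-1}g_t^2, & r_t&=m_t^2/v_t,\\
x_{t+1}&=x_t-r_tg_t/h, & \tau_{t+1}&=\max\{\tau_{\min},\,(1-r_t)\tau_t+1\}.
\end{aligned}\tag{1}
$$
The original method has $\tau_{\min}=1$, for which the maximum has no effect. We call $\tau_t$ the *memory* and $\tau_{\min}$ the *floor*. The same memory rule appears in Schaul and LeCun (2013) and in stochastic variational inference (Ranganath et al. 2013).

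The purpose of vSGD is to anneal its step sizes without a schedule. Schaul, Zhang and LeCun (2013, Appendix A) prove convergence on a noisy quadratic when the exact expectations are available, and support (1) by experiments. To our knowledge, the convergence of (1) has remained open, even on that quadratic.

The difficulty is a feedback loop. Noise in $m_t$ produces large steps, large steps shorten the memory, and a short memory produces noise in $m_t$. Analyses of AdaGrad and Adam (Ward et al. 2019; Défossez et al. 2022) work with averaging weights fixed in advance. Analyses of Kesten's rule (Kesten 1958; Delyon and Juditsky 1993) work with monotone step sizes. Neither property holds here. Moreover, $r_t$ depends on $g_t$, which biases the update (cf. Li and Orabona 2019).

We show the following.

1. With a sufficiently large constant floor, the loss, the step sizes and the inverse memory are $O(1/t)$ in probability on smooth Polyak–Łojasiewicz objectives. The objective need not be convex or separable. The bound is non-asymptotic, and the floor is used only finitely often.
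2. Without a floor, vSGD can fail to converge on a strongly convex quadratic with bounded symmetric noise.
3. On the Gaussian noisy quadratic model no floor is needed. The original method converges almost surely, at order $1/t$.

Order $1/t$ cannot be improved, since the last model amounts to estimating a Gaussian mean. For an unknown strong convexity constant, this order is also attained by averaged iterates (Polyak and Juditsky 1992) and, up to logarithms, by schedules that depend on the horizon (Li et al. 2021). Our bound concerns the last iterate at every time.

Throughout, the curvature parameters $h$ are fixed. The original method averages estimates of the Hessian diagonal, which are constant for the quadratic models of Section 3.

Section 2 contains the convergence analysis with a floor. Section 3 removes the floor and proves the second and third statements. Section 4 compares the rate with that of prescribed step sizes.

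## 2. Convergence with a Memory Floor

We run (1) in each coordinate $i$ of $\mathbb R^d$, with curvature parameter $h_i>0$ and the convention $0/0=0$. The initial values are deterministic and satisfy $m_{0,i}^2\le v_{0,i}$ and $\tau_{1,i}\ge\tau_{\min}\ge1$. Then $r_{t,i}\in[0,1]$. We write $\mathbb E_t$ for the expectation given $\mathcal F_t=\sigma(g_1,\dots,g_t)$, and we put $H=\operatorname{diag}(h_i)$.

**Assumption 2.1.**

1. The function $f:\mathbb R^d\to\mathbb R$ has a finite infimum $f_*$ and satisfies
$$|H^{-1/2}(\nabla f(x)-\nabla f(y))|\le|H^{1/2}(x-y)|.$$
2. We have $g_t=\nabla f(x_t)+\xi_t$, and there are constants $\sigma_i>0$ and $K$ such that
$$\mathbb E_{t-1}\xi_{t,i}=0,\quad \mathbb E_{t-1}\xi_{t,i}^2=\sigma_i^2,\quad |\mathbb E_{t-1}\xi_{t,i}^3|\le\tfrac12\sigma_i^3,\quad \mathbb E_{t-1}\xi_{t,i}^{12}\le K\sigma_i^{12}.$$

The coordinates of the noise may be dependent. The third moment condition holds for symmetric noise. It also follows from the other conditions after averaging a mini-batch whose size depends only on $K$.

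Let $\underline\sigma^2=\min_i\sigma_i^2/h_i$. The substitution $x\mapsto H^{1/2}x/\underline\sigma$, $f\mapsto f/\underline\sigma^2$ leaves $r_t$ and $\tau_t$ unchanged. In the proofs of this section we therefore assume $h_i=1$ and $\min_i\sigma_i=1$.

### 2.1. Discounted Sums

We fix a coordinate and omit its index. It is convenient to pass from averages to unnormalized weighted sums, as Köhne and Schiela (2025, Section 2.2) do for deterministic weights. Put
$$G_t=\tau_tm_t,\qquad V_t=\tau_tv_t,\qquad u_t=\tau_tr_t=\frac{G_t^2}{V_t},\qquad b_t=\tau_t+1-\tau_{t+1},\qquad \delta_t=\frac{b_t}{\tau_t}.$$
Then
$$(G_{t+1},V_{t+1},\tau_{t+1})=(1-\delta_t)(G_t,V_t,\tau_t)+(g_{t+1},g_{t+1}^2,1).\tag{2}$$
If the floor is inactive, then $b_t=u_t$ and $\delta_t=r_t$. Otherwise, $1\le b_t\le u_t$.

**Lemma 2.2.** *For all $t\geq 1$,*
$$u_{t+1}\le r_t(\tau_{t+1}-1)+1,\qquad \tau_tr_t^2\le\max\{3,\tau_1\}.$$
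*If $\tau_{\min}\ge2$, there is a constant $C$, depending only on $\tau_1$, such that*
$$u_t\le Cb_t,\qquad \tau_t\le C(\tau_{t+1}-1),\qquad \sum_{s\le t}u_s\le Ct.$$

*Proof.* The first bound is the Cauchy–Schwarz inequality applied to (2).

Put $s_t=\tau_tr_t^2$, so that $s_1\le\tau_1$. If the floor is active, then $s_{t+1}\le\tau_{\min}\le\tau_1$. Otherwise, the first bound gives
$$s_{t+1}\le(1-r_t)s_t+r_t(2-r_t)+(1-r_t)^2/\tau_{t+1}.$$
This is at most $s_t+1$. If $s_t\ge2$, the last term is at most $1/\tau_t\le r_t^2$, so $s_{t+1}\le(1-r_t)s_t+2r_t\le s_t$. The second bound follows by induction.

Consequently, $\tau_{t+1}-1\ge\tau_t-C\sqrt{\tau_t}$. Together with $\tau_{t+1}\ge2$, this gives $\tau_t\le C(\tau_{t+1}-1)$. When the floor is active, we therefore have $u_t\le\tau_t\le C\le Cb_t$. Finally, $\sum_{s\le t}b_s\le t+\tau_1$ by telescoping. ∎

### 2.2. A Lyapunov Function for the Memory

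Define the convex, continuously differentiable function
$$\psi(u)=\tfrac18(u^2+10u+13)+\tfrac14(u-4)_+^2,\qquad u\ge0.$$
It satisfies $\psi(u)\ge1+u$ and $\psi'(u)\ge\max\{1,u/2\}$. Let $\chi(u)=1/4$ for $u<15/4$, and $\chi(u)=3/4$ otherwise. Then
$$\psi(u+\Delta)\le\psi(u)+\psi'(u)\Delta+\tfrac12\chi(u)\Delta^2+\mathbf 1_{\{u<4\}}|\Delta|^3.\tag{3}$$

The drift computation will produce the functions
$$
\begin{aligned}
D(u)&=\psi(u)-u\psi'(u), & P(u)&=\max_{\min\{1,u\}\le\beta\le u}\beta D(u)-\psi(u),\\
R(u)&=\tfrac12u^2+P(u), & N(u)&=(\psi'(u)-1)^2+(1-u)\psi'(u)+2u\chi(u).
\end{aligned}
$$
The function $D$ is decreasing. It equals $(13-u^2)/8$ for $u\le4$ and $(45-3u^2)/8$ for $u\ge4$. The function $P$ is locally Lipschitz, with $-C(1+u)\le P'(u)\le C$ almost everywhere.

**Lemma 2.3.** *There are $c_0,T_0>0$ such that, for $\vartheta\in[0,1]$, $T\ge T_0$ and $0\le u\le T$,*
$$R(u)+\vartheta N(u)+\tfrac1{16}+\tfrac u{4T}(\psi'(u)-1)^2\le-c_0(1+u^2).$$

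*Proof.* By linearity, it suffices to consider $\vartheta\in\{0,1\}$ and the endpoint values of $\beta$. For $u\ge15/4$ we have $D(u)<0$, so the maximum is at $\beta=1$.

| Range | $\beta$ | $R$ | $R+N$ |
|---|---|---|---|
| $0\le u<15/4$ | $u$ | $(-u^3+3u^2+3u-13)/8$ | $(-2u^3+3u^2-5)/16$ |
| $1\le u<15/4$ | $1$ | $(u^2-5u)/4$ | $(u^2-26u+21)/16$ |
| $15/4\le u\le4$ | $1$ | $(u^2-5u)/4$ | $(u-3)(u-7)/16$ |
| $u\ge4$ | $1$ | $(3u-u^2)/4$ | $(-7u^2+18u+37)/16$ |

Every entry is at most $-1/8$ on its range. For large $u$, the left-hand side of the claim is at most $(-\frac14+\frac9{64})u^2+O(u)$, uniformly in $T\ge u$. On any bounded range of $u$, its last term is at most $1/32$ for large $T$. ∎

For constants $\varepsilon,\lambda,A>0$, set
$$\Psi_t=\frac{\psi(u_t)}{\tau_t}+Ae^{\lambda W_t},\qquad W_t=(1-\varepsilon)\tau_t-\frac{V_t}{\sigma^2}.$$
The first term penalizes a short memory and a large step. The second penalizes an estimate $v_t$ that falls below the noise variance.

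**Proposition 2.4.** *Under Assumption 2.1, there are constants $\varepsilon,\lambda,A,c,C>0$ and $\tau_*\ge2$, depending only on $K$, with the following property for every floor $\tau_{\min}\ge1$.*

*Write $n=\mathbb E_tg_{t+1}$, $g=g_{t+1}$ and $r'=r_{t+1}$. On the event $\{\tau_{t+1}\ge\tau_*\}$, there is an $\mathcal F_t$-measurable*
$$\omega_t\ge\tau_{t+1}^{-2}+\delta_t(\tau_{t+1}-1)r_t^2+e^{\lambda W_t}\tag{4}$$
*such that*
$$\mathbb E_t\big[-r'ng+\tfrac12r'^2g^2+\sigma^2(\Psi_{t+1}-\Psi_t)\big]\le-c\sigma^2\omega_t,\tag{5}$$
$$\mathbb E_t[r'n^2+r'^2g^2]\le C\sigma^2\omega_t,\qquad |\mathbb E_t[r'g]|\le C\sigma\omega_t^{3/4}.\tag{6}$$

*Proof.* By scaling, assume $\sigma=1$. All expectations are conditional on $\mathcal F_t$. Write $g=n+\xi$, $T=\tau_{t+1}$, $\delta=\delta_t$ and $u'=u_{t+1}$. The main task is to bound
$$X=T^2\,\mathbb E\Big[-r'ng+\tfrac12r'^2g^2+\frac{\psi(u')}T-\frac{\psi(u_t)}{\tau_t}\Big].$$
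We split the update (2) into discounting, adding $n$, and adding $\xi$. Steps 1–3 treat these parts, Step 4 combines them when $W_t\le0$, and Step 5 handles the exponential term and the case $W_t>0$.

*Step 1: Discounting.* Put
$$\tilde G=(1-\delta)G_t,\qquad\tilde V=(1-\delta)V_t,\qquad \tilde u=r_t(T-1),\qquad \beta=\frac{T^2\delta}{T-1}.$$
If the floor is active, then $\delta\ge1/T$. In all cases,
$$\min\{1,\tilde u\}\le\beta\le(1+O(1/T))\tilde u.$$
The derivative of $s\mapsto\psi(r_ts)/s$ is $-D(r_ts)/s^2$. Integrating from $T-1$ to $\tau_t$, and using that $D$ decreases, we get
$$T^2\Big(\frac{\psi(\tilde u)}T-\frac{\psi(u_t)}{\tau_t}\Big)\le\beta D(\tilde u)-\psi(\tilde u)\le\min\Big\{P(\tilde u)+\frac CT,\ C-c\beta\tilde u^2\Big\}.\tag{7}$$

*Step 2: Adding the signal.* In Steps 2–4, assume $W_t\le0$. Then $\tilde V\ge(1-\varepsilon)(T-1)$. Define
$$G=\tilde G+n,\quad V=\tilde V+n^2,\quad u=\frac{G^2}V,\quad k=\frac GV,\quad \nu=kn,\quad\theta=\frac TV,$$
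$$w=T\nu,\qquad y=Tun^2,\qquad S=1+u^2+y+\theta n^2.$$
For small $\varepsilon$ and large $T$, we have $\theta\le1+O(\varepsilon+1/T)\le2$. Also,
$$u\le T,\qquad k^2=\theta u/T,\qquad \nu^2\le u,\qquad w^2=\theta y.$$
These relations imply
$$(1+u)(|k|+|\nu|+\nu^2)+|w|(|k|+|\nu|)\le CT^{-1/2}S.\tag{8}$$
We write $\mathcal O$ for any term bounded in absolute value by $CT^{-1/2}S$.

Put $\gamma=\tilde u+2\nu-u$. The inequality $\tilde G^2/\tilde V\ge2k\tilde G-k^2\tilde V$ says that $\gamma\ge\nu^2$. Convexity of $\psi$ and the bounds on $P'$ give
$$T(\psi(u)-\psi(\tilde u))\le\psi'(u)(2w-T\gamma),\qquad P(\tilde u)\le P(u)+C\gamma+\mathcal O.$$
For large $T$,
$$(T\psi'(u)-C)\gamma\ge(T\psi'(u)-C)\nu^2\ge\frac u{2T}\theta y+\mathcal O.$$
Hence
$$T(\psi(u)-\psi(\tilde u))+P(\tilde u)\le2\psi'(u)w-\frac u{2T}\theta y+P(u)+\mathcal O.\tag{9}$$

*Step 3: Adding the noise.* Direct calculation gives
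$$\Delta:=u'-u=\kappa(a_1\xi+a_2\xi^2),\qquad \kappa=\frac V{V_{t+1}},\quad a_1=2k(1-\nu),\quad a_2=\frac{1-u}V.$$
We have $\sqrt V\le\sqrt{V_{t+1}}+|\xi|$, $V_{t+1}\ge1$, and $\kappa-1=-\kappa(2n\xi+\xi^2)/V$. Therefore,
$$\kappa\le(1+|\xi|)^2,\qquad|\kappa-1|\le C\iota(1+|\xi|)^4,\qquad\iota:=\frac{1+|n|}V\le CT^{-1/2}.$$
The estimates below use at most twelve moments of $\xi$.

Since $T\iota|a_1|\le C(|k|+|\nu|)(1+|\nu|)$, inequality (8) gives
$$T\psi'(u)\,\mathbb E\Delta=\theta(1-u)\psi'(u)+\mathcal O.$$
Next,
$$T\,\mathbb E(\Delta-2k\xi)^2\le CT(k^2\nu^2+\iota^2a_1^2+a_2^2)\le CS/T,$$
so $T\,\mathbb E\Delta^2=4\theta u+\mathcal O$. For $u<4$, we also have $T\,\mathbb E|\Delta|^3\le CT^{-1/2}$. Thus (3) yields
$$T\,\mathbb E[\psi(u')-\psi(u)]\le\theta\big[(1-u)\psi'(u)+2u\chi(u)\big]+\mathcal O.\tag{10}$$

From $u'=\kappa(G+\xi)^2/V$, we obtain
$$Tn^2\,\mathbb Eu'=(1+O(\iota))(y+\theta n^2).\tag{11}$$
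Furthermore, $Tna_1=2w(1-\nu)$ and $Tna_2=\theta n-wk$. Hence
$$Tn\,\mathbb E[u'\xi]=Tn\,\mathbb E[\Delta\xi]=2w+\theta n\,\mathbb E\xi^3+\mathcal O.\tag{12}$$
Finally, $\mathbb E[\Delta^2g^2]\le C(1+n^2)(a_1^2+a_2^2)\le CS/T$, which gives
$$\mathbb E[u'^2g^2]=u^2+\frac uTy+\mathcal O.\tag{13}$$

*Step 4: Combining the estimates.* Let $\vartheta=\min\{\theta,1\}$ and $\alpha=1-\frac u{2T}(1-\vartheta)\ge\frac12$. From (7) and (9)–(13),
$$
\begin{aligned}
X\le{}&-\alpha y+2(\psi'(u)-1)\sqrt{\vartheta y}-\vartheta\big(n^2-\tfrac12|n|\big)\\
&+\vartheta\big[(1-u)\psi'(u)+2u\chi(u)\big]+R(u)+C(\varepsilon+T^{-1/2})S.
\end{aligned}
$$
For small $\eta>0$, set aside $-\eta(y+\theta n^2)$ and maximize the rest of the first line over $y$ and $n$. Since $\vartheta/\alpha\le\vartheta+u/(4T)$, Lemma 2.3 gives
$$X\le-(c_0-C\eta)(1+u^2)-\eta(y+\theta n^2)+C(\varepsilon+T^{-1/2})S.$$
Choosing first $\eta$ and then $\varepsilon$ small, we obtain $X\le-cS$ for large $T$.

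The second bound in (7) also gives $X\le CS-c\beta\tilde u^2$, because all other contributions are at most $CS$. A convex combination of the two bounds on $X$ yields
$$X/T^2\le-c\big(S/T^2+\delta(T-1)r_t^2\big).\tag{14}$$

*Step 5: Underestimation of the variance.* There is a constant $L$ such that $\mathbb E\min\{g^2,L\}\ge1-\varepsilon/2$ for every $n$. For $|n|\le4$ this follows from the fourth moment bound, and for $|n|>4$ from Chebyshev's inequality. Thus, for sufficiently small $\lambda,c_1>0$,
$$\mathbb Ee^{\lambda(1-\varepsilon-g^2)}\le1-c_1.$$

We have $W_{t+1}=(1-\delta)W_t+1-\varepsilon-g^2$. If $-\lambda\delta W_t>c_1/2$, then
$$e^{\lambda(1-\delta)W_t}\le e^{-c_1(1-\delta)/(2\delta)}\le C\delta^3.$$
Otherwise, $e^{\lambda(1-\delta)W_t}\le e^{c_1/2}e^{\lambda W_t}$. In both cases,
$$\mathbb Ee^{\lambda W_{t+1}}\le(1-c_1/2)e^{\lambda W_t}+C\delta^3.\tag{15}$$

If $W_t>0$, we use the pathwise bounds
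$$-r'ng+\tfrac12r'^2g^2\le\tfrac12r'(\xi^2-n^2),\qquad \psi(u')-\psi(\tilde u)\le\psi'(T).$$
The latter follows from Lemma 2.2. Together with (7), they give
$$X/T^2\le C-\tfrac12n^2\,\mathbb Er'-c\,\delta(T-1)r_t^2.\tag{16}$$

Choose $A$ so large that $Ac_1/4$ exceeds the constant $C$ in (16). Then choose $\tau_*$ so large that $AC\delta^3$ is absorbed by half of the terms $c\,\delta(T-1)r_t^2$ in (14) and (16). This is possible because $\delta\le r_t$.

Define $\omega_t$ as the right-hand side of (4), plus $S/T^2$ if $W_t\le0$, or plus $n^2\mathbb Er'$ if $W_t>0$. Then (5) follows.

If $W_t>0$, then $\omega_t\ge1$ and (6) is immediate. If $W_t\le0$, the first bound in (6) follows from (11) and (13). The second follows from
$$|\mathbb E[u'g]|\le(n^2\mathbb Eu')^{1/2}(\mathbb Eu')^{1/2}+C(|a_1|+|a_2|)\le CS^{3/4}T^{-1/2}.\qquad∎$$

**Remark.** The term $2w$ in (12) is the bias caused by using $g_t$ in its own step size. It replaces $\psi'^2$ by $(\psi'-1)^2$ in $N$. Without it, Lemma 2.3 would fail at $u=1$. This is how the proof covers the exact curvature, with no safety factor in $h$.

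### 2.3. The Rate of Convergence

Define
$$B_0=\frac{f(x_1)-f_*+\sum_i(\sigma_i^2+v_{0,i})/h_i}{\underline\sigma^2},\qquad
\mathrm{err}_t=\frac{f(x_{t+1})-f_*}{\underline\sigma^2}+\sum_i\Big(r_{t,i}+\frac1{\tau_{t,i}}\Big).$$

**Theorem 2.5.** *Let Assumption 2.1 hold and let $\tau_{\min}\ge\tau_*$.*

1. *Almost surely, $\sum_{t,i}(r_{t,i}^2+\tau_{t,i}^{-2})<\infty$. In particular, the floor is active only finitely often. Moreover,*
$$\frac1t\sum_{s=t+1}^{2t}\mathbb E|\nabla f(x_s)|=O(t^{-1/8}).$$
2. *Suppose also that $|H^{-1/2}\nabla f|^2\ge2\mu(f-f_*)$ for some $\mu\in(0,1]$. Then, for all $t\ge1$,*
$$\mathbb E\sqrt{\mathrm{err}_t}\le\frac{CB_0^{3/2}}{\mu^2\sqrt t},$$
*where $C$ depends only on $K$ and $\max_i\tau_{1,i}$. Almost surely, $\mathrm{err}_t=O(t^{-1}\log^3t)$.*

*Proof.* Write $n_s=\nabla f(x_s)$ and $\bar\sigma^2=\sum_i\sigma_i^2\le B_0$. Put
$$\Phi_t=f(x_{t+1})-f_*+\sum_i\sigma_i^2\Psi_{t,i},\qquad\Omega_t=\sum_i\sigma_i^2\omega_{t,i}.$$
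We have $\Phi_t\ge\mathrm{err}_t$. The descent lemma and (5) give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-c\,\Omega_t.\tag{17}$$
Since $f(x_2)\le f(x_1)+|\xi_1|^2/2$, we also have $\mathbb E\Phi_1\le CB_0$. By (4) and Lemma 2.2,
$$\omega_{t,i}\ge c(\tau_{t,i}^{-2}+u_{t,i}r_{t,i}^2).\tag{18}$$
As $r^2\le\tau^{-2}+ur^2$, the summability claim follows.

It remains to show that small steps force a small gradient. Fix $t$ and define
$$M=1+t\Phi_t,\qquad\Gamma=\frac1t\sum_i\Big(V_{t,i}+\sum_{s=t+1}^{3t}g_{s,i}^2\Big),\qquad B=\mathbb E_t\Gamma.$$
Then $B\ge\bar\sigma^2$. From $|n_s|^2\le2(f(x_s)-f_*)$ we get $\mathbb EB\le CB_0$. By (17), $\mathbb E_t\sum_{s\ge t}\Omega_s\le CM/t$. Cauchy–Schwarz, (18) and $\sum_{s\le3t}u_{s,i}\le Ct$ now yield
$$\mathbb E_t\sum_{s=t}^{3t}\sum_i\sigma_i^2(\tau_{s,i}^{-1}+u_{s,i}r_{s,i})\le C\bar\sigma\sqrt M.\tag{19}$$

Let $\ell\in\{1,\dots,t\}$ be $\mathcal F_t$-measurable. Summing the recursion for $G$ over $\ell$ steps and using smoothness gives
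$$\ell|n_{a+1}|\le|G_a|+|G_{a+\ell}|+\Big|\sum_{s=a+1}^{a+\ell}\xi_s\Big|+\sum_{s=a}^{a+\ell-1}|\delta_sG_s|+\sum_{s=a+1}^{a+\ell}|x_s-x_{a+1}|,\tag{20}$$
where $\delta_sG_s$ is a coordinatewise product. We divide by $\ell$, apply $\mathbb E_t$, and average over $a\in\{t,\dots,2t-1\}$.

*The first three terms.* We have
$$\sum_{s=t}^{3t}|G_s|^2=\sum_{s=t}^{3t}\sum_iu_{s,i}V_{s,i}\le Ct^2\Gamma.$$
The noise sum has conditional second moment $\ell\bar\sigma^2\le tB$. These terms therefore contribute at most $C\sqrt{tB}/\ell$.

*The discounted terms.* We have
$$|\delta_sG_s|^2\le\Big(\sum_i\delta_{s,i}V_{s,i}\Big)\Big(\sum_iu_{s,i}r_{s,i}\Big).$$
Telescoping (2) gives $\sum_{s=t}^{3t-1}\sum_i\delta_{s,i}V_{s,i}\le t\Gamma$. By Cauchy–Schwarz and (19), the contribution is at most $C\sqrt{B\bar\sigma}\,M^{1/4}/\sqrt t$.

*The displacements.* By (6) and $\omega_{s,i}\le\Omega_s$, the increment $x_{s+2}-x_{s+1}$ has conditional second moment at most $C\Omega_s$. Its conditional mean has norm at most $C\Omega_s^{3/4}$. Each increment occurs for at most $\ell-1$ values of $a$. Splitting into martingale and drift parts, we obtain the contribution
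$$\frac C{\sqrt t}\Big(\sqrt{\tfrac{\ell-1}tM}+\tfrac{\ell-1}tM^{3/4}\Big).$$

Choose $\ell=\lceil t\min\{1,B^{1/4}M^{-3/8}\}\rceil$. The total is then at most
$$Ct^{-1/2}\big(B^{1/4}M^{3/8}+\sqrt{B\bar\sigma}\,M^{1/4}\big).$$
With $\Theta_t=\mathbb E\sqrt{1+t\Phi_t}$, Hölder's inequality gives
$$\frac1t\sum_{a=t}^{2t-1}\mathbb E|n_{a+1}|\le\frac C{\sqrt t}\big(B_0^{1/4}\Theta_t^{3/4}+B_0^{3/4}\Theta_t^{1/2}\big).\tag{21}$$
Since $\Theta_t\le C\sqrt{tB_0}$, part 1 follows.

For part 2, we use
$$\sqrt{\Phi_a}\le\frac{|n_{a+1}|}{\sqrt{2\mu}}+\Big(\sum_i\sigma_i^2\Psi_{a,i}\Big)^{1/2}.$$
As $\Psi\le C(\tau^{-1}+ur+\omega)$, inequalities (17) and (19) imply
$$\mathbb E_t\sum_{a=t}^{2t-1}\sum_i\sigma_i^2\Psi_{a,i}\le C(\bar\sigma\sqrt M+\Phi_t).$$
The process $\sqrt{\Phi_a}$ is a supermartingale, so $\mathbb E\sqrt{\Phi_{2t}}$ is at most the average of $\mathbb E\sqrt{\Phi_a}$ over these $a$. Together with (21), this gives
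$$\Theta_{2t}\le C\mu^{-1/2}\big(B_0^{1/4}\Theta_t^{3/4}+B_0^{3/4}\Theta_t^{1/2}\big).$$
Starting from $\Theta_1\le C\sqrt{B_0}$, induction yields $\Theta_{2^j}\le CB_0^{3/2}\mu^{-2}$. Monotonicity of $\mathbb E\sqrt{\Phi_t}$ extends the claimed bound to all $t$.

Finally, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\sup_{s\ge2^j}\Phi_s>j^32^{-j}\Big)=O(j^{-3/2}).$$
The Borel–Cantelli lemma completes the proof. ∎

## 3. On the Condition $\tau_{\min}\ge\tau_*$

In this section we consider the original method, with $\tau_{\min}=1$. If $r_t=1$, then $\tau_{t+1}=1$. The next averages consist of one gradient, so $r_{t+1}=1$ whenever that gradient is nonzero. The method then behaves like SGD with a constant step size. We refer to $r_t\to1$ as *memory collapse*. Its occurrence depends on the problem.

### 3.1. The Case of Two Data Points

**Theorem 3.1.** *Let $d=1$, $h=1$ and $g_t=(x_t-c_t)/10$, where the $c_t$ are independent and uniform on $\{0,1\}$. Let $x_1\in(0,1)$, with any admissible $m_0,v_0,\tau_1$. With positive probability, $r_t\to1$ and $(x_t)$ does not converge.*

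The objective is $f(x)=\frac1{20}\mathbb E(x-c_1)^2$. It satisfies Assumption 2.1 and the Polyak–Łojasiewicz inequality, so Theorem 2.5 fails without a floor.

The failure also occurs when $h_i$ is the exact Hessian diagonal. To see this, take the two-dimensional quadratic losses centered at $(c_t,c_t)$ with Hessian
$$\begin{pmatrix}1&-9/10\\-9/10&1\end{pmatrix}.$$
If both coordinates are initialized identically, each follows the recursion of Theorem 3.1.

*Proof.* The iterates stay in $(0,1)$, so $g_t\ne0$. Consider the positive semidefinite form
$$Q_t(\alpha,\beta)=\alpha^2V_t-2\alpha\beta G_t+\beta^2\tau_t,$$
and put $Z_t=Q_t(1/g_t,1)^{1/2}$ and $q_t=g_t/g_{t+1}$. Minimizing over $\alpha$ shows that $(1-r_t)\tau_t\le Z_t^2$. By (2),
$$Z_{t+1}^2=(1-r_t)Q_t(1/g_{t+1},1).$$
Since $(1/g_{t+1},1)=q_t(1/g_t,1)+(1-q_t)(0,1)$, the triangle inequality gives
$$Z_{t+1}\le\big(|1-q_t|+|q_t|\sqrt{1-r_t}\big)Z_t.\tag{22}$$

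If $c_{t+1}=c_t$, then $q_t=(1-r_t/10)^{-1}$, and the factor in (22) is at most $1-3r_t/10$. Along a constant sample sequence, $Z_t$ is therefore nonincreasing. It tends to zero: otherwise $\sum_tr_t<\infty$, which forces $\tau_t\to\infty$ and contradicts $(1-r_t)\tau_t\le Z_1^2$. Thus a sufficiently long initial run of zeros makes $Z_t$ arbitrarily small.

Put $p_t=|x_t-c_t|$. If $c_{t+1}\ne c_t$, then
$$p_{t+1}=1-(1-r_t/10)p_t\ge r_t/10,\qquad |q_t|\le|1-q_t|\le\frac{11}{10\,p_{t+1}}.$$
If additionally $c_t=c_{t-1}$, then $p_{t+1}\ge1-(1-r_t/10)(1-r_{t-1}/10)$.

As $Z_{t-1},Z_t\to0$, the resulting upper bounds for the factor in (22) converge to the following values.

| Sample pattern | Probability | Limit |
|---|---|---|
| $c_{t+1}=c_t$ | $1/2$ | $1/9$ |
| $c_{t+1}\ne c_t=c_{t-1}$ | $1/4$ | $110/19$ |
| $c_{t+1}\ne c_t\ne c_{t-1}$ | $1/4$ | $11$ |

Their mean logarithm is $\frac14\log(1210/1539)<0$. Hence there are $\eta>0$ and positive variables $F_t=F(c_{t-1},c_t,c_{t+1})$ with $\mathbb E\log F_t<0$ such that
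$$Z_{t+1}\le F_tZ_t\qquad\text{whenever }Z_{t-1},Z_t\le\eta.$$

Condition on $c_1=\dots=c_J=0$. By the strong law of large numbers, the products $\prod_{s=J}^tF_s$ tend to zero. With probability at least $1/2$, they are all bounded by some $L\ge1$ that does not depend on $J$. Choose $J$ so large that $Z_{J-1}\le\eta/L$. On this event, induction gives $Z_t\le\eta$ for all $t\ge J$, and $Z_t\to0$. Thus $r_t\to1$.

Finally, $|x_{t+1}-x_t|=r_tp_t/10$, and $p_t+p_{t+1}\ge1$ whenever the sample changes. This happens infinitely often, so the iterates do not converge. ∎

### 3.2. The Case of the Gaussian Noisy Quadratic

We now turn to the model from which vSGD was derived.

**Theorem 3.2.** *Let $f(x)=\frac12\sum_ih_i(x_i-x_i^*)^2$. Let the noise vectors be i.i.d. centered Gaussian, with positive coordinate variances. Run the original method with $\tau_{1,i}>1$ for all $i$. Then $(t\,\mathrm{err}_t)$ is bounded in probability, and almost surely*
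$$\mathrm{err}_t=O(t^{-1}\log^3t).$$

The coordinates evolve separately. We may therefore assume $d=h=\sigma=1$ and $x^*=0$, so that $g_t=x_t+\xi_t$. Let
$$\mathcal A=\{\tau_t\ge\tau_*\text{ for all sufficiently large }t\}.$$
On $\{\tau_t\ge\tau_*\text{ for all }t\ge t_0\}$, the run agrees with one restarted at time $t_0$ with floor $\tau_*$. Theorem 2.5 applies conditionally to each such restart. It thus suffices to prove $\mathbb P(\mathcal A)=1$.

We first record two bounds on the speed of collapse. Write $T=\tau_t$, $m=m_{t-1}$, $v=v_{t-1}$ and $g=g_t$. Then
$$1-r_t=\frac{(T-1)(v-m^2)+\frac{T-1}T(g-m)^2}{(T-1)v+g^2}.\tag{23}$$
In particular, $r_t<1$ and $\tau_t>1$ almost surely. For $t\ge2$, the inequalities $g^2\le2v+2(g-m)^2$ and $T-1\ge1-r_{t-1}$ give
$$1-r_t\ge\frac{(1-r_{t-1})^2}{T(T+1)}.\tag{24}$$
Using instead $m^2\le2(g-m)^2+2g^2$ in (23), we obtain
$$\frac1{\tau_{t+1}-1}\le2+\Big(2+\frac1{\tau_t-1}\Big)\rho_t,\qquad\rho_t=\frac{g_t^2}{(g_t-m_{t-1})^2}.\tag{25}$$

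**Lemma 3.3.** *For every $\eta>0$, there is $c_\eta>0$ such that $\mathbb P(\mathcal A\mid\mathcal F_t)\ge c_\eta$ whenever $\eta\le r_t\le1-\eta$ and $|x_{t+1}|\le1/\eta$.*

*Proof.* Suppose first that $\Phi_s\le1/(2\tau_*)$. Inequality (17) remains valid up to the first $j\ge s$ with $\tau_{j+1}<\tau_*$. At that time, $\Phi_j\ge r_j>1/\tau_*$. The maximal inequality therefore gives $\mathbb P(\mathcal A\mid\mathcal F_s)\ge1/2$.

We reach such a state by prescribing a bounded number of gradients. Constants may depend on $\eta$ and $\tau_1$. Initially $\tau_t\le C$, by Lemma 2.2. By (24), the quantity $1-r$ stays bounded below during any bounded number of steps. In terms of the discounted sums, each update has the form
$$u'=\frac{(z+e)^2}{1+e^2},\qquad z=\frac{\tilde G}{\sqrt{\tilde V}},\qquad e=\frac g{\sqrt{\tilde V}},\qquad z^2=r(T-1).$$
Fix a small $\epsilon>0$ and a large $L$.

1. Take $|g|\in[1,2]$, with the sign of $z$. Then $V\ge1$ and $u'\ge\min\{z^2,1\}\ge c$.

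2. Now $c\le|z|\le C$, so $g\mapsto r'g$ is Lipschitz, uniformly in $\tilde V$. Also, $r'\ge c$ whenever $|e|\le|z|/2$ or $|e|\ge2|z|$. For any $b>0$, one of the pairs $g=\pm b$ and $g=\pm4b$ has this property. By the intermediate value theorem, $r'g=x$ has a bounded solution. Taking $g$ in a fixed small neighborhood of it gives a new iterate with $|x|\le\epsilon$.

3. If subsequent gradients were zero, $u$ would not increase and $r'=r(1-1/T)$. While $\tau\le L$, the step would then decay geometrically. Hence $\tau$ would exceed $L$ after a bounded number of steps. During these steps $\tilde V$ stays bounded below. By uniform continuity, gradients in a fixed small interval around zero also lead to $L<\tau\le L+1$, with $|x|\le2\epsilon$ and $u\le C$. The last constant does not depend on $L$ or $\epsilon$.

4. Take $g\in[2\sqrt T,2\sqrt T+1]$. Then $u'\le C+1$, the iterate moves by $O(L^{-1/2})$, and $W\le-3T$.

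For small $\epsilon$ and large $L$, the final state has $\Phi\le1/(2\tau_*)$. Throughout, the iterates are bounded, and the prescribed intervals are bounded and have length bounded below. Their joint conditional probability under Gaussian noise is therefore bounded below. ∎

*Proof of Theorem 3.2.* Choose $L\ge\max\{\tau_*,12,4\tau_1\}$. By Lemma 2.2, $\tau_t\ge L$ implies $r_t\le1/2$. Let $t_1<t_2<\cdots$ enumerate
$$\mathcal T=\{t\ge2:\tau_t<L\},$$
with $t_k=\infty$ if there are fewer than $k$ such times. Outside $\mathcal A$, the set $\mathcal T$ is infinite. We show that nearly all of its elements would have $r_t$ close to one, and derive a contradiction.

*Step 1: Averages along $\mathcal T$.* For $t\geq 2$,
$$\mathbb E_{t-1}\big[\Phi_t+c(r_tx_t^2+r_t^2g_t^2)\big]\le\Phi_{t-1}+C\mathbf 1_{\{t\in\mathcal T\}}.$$
Outside $\mathcal T$, this follows from Proposition 2.4. Inside $\mathcal T$, it follows from $\Psi_t\le C$ and $x_{t+1}^2\le(1-r_t)x_t^2+r_t\xi_t^2$.

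The conditional density of $g_t$ is bounded, and $\{t\in\mathcal T\}\in\mathcal F_{t-1}$. Writing $\log_-a=\max\{0,-\log a\}$, we conclude that
$$\sum_{2\le t\le t_k}\Big(r_tx_t^2+r_t^2g_t^2+\mathbf 1_{\{t\in\mathcal T\}}\log_-^2|g_t-m_{t-1}|\Big)\tag{26}$$
has expectation $O(k)$. By Fatou's lemma, it is almost surely $O(k)$ along a random subsequence. We now argue pathwise outside $\mathcal A$, along this subsequence.

*Step 2: Nearly all steps are close to one.* Fix a rational $0<\eta\le1/(2L)$. Call $t$ *intermediate* if $\eta\le r_t\le1-\eta$.

By Lévy's zero–one law, $\mathbb P(\mathcal A\mid\mathcal F_t)\to0$ outside $\mathcal A$. Lemma 3.3 then shows that, if there are infinitely many intermediate times, $|x_{t+1}|\to\infty$ along them. At those times,
$$x_{t+1}^2\le\frac2\eta(r_tx_t^2+r_t^2g_t^2).$$
By (26), only $o(k)$ intermediate times occur up to $t_k$.

Every excursion outside $\mathcal T$ ends at a time with $1/L<r_t\le1/2$, which is intermediate. Thus there are $o(k)$ excursions.

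If $t\in\mathcal T$ and $r_t<\eta$, then $\tau_{t+1}\ge\tau_t+1/2$, and Lemma 2.2 gives $r_{t+1}\le\eta+2/3\le1-\eta$. A run of such times has length at most $2L$ and is followed by an intermediate time or an excursion. Hence these times also number $o(k)$.

It follows that, for all but $o(k)$ indices $j\le k$, the times $t_{j-2},t_{j-1},t_j$ are consecutive and $r>1-\eta$ at each of them.

*Step 3: The collapsed state repels.* We have
$$g_{t+1}=\xi_{t+1}-\xi_t+(1-r_t)g_t.$$
If $t\in\mathcal T$ and $r_t>1-\eta$, then also
$$(g_t-m_t)^2\le\tau_t(v_t-m_t^2)\le2L\eta\,m_t^2,\qquad\tau_{t+1}-1\le L\eta.$$
By (26), the gradients at these times have bounded empirical second moments. The variables $\xi_{t_j}$ are selected predictably, so they form an i.i.d. standard Gaussian sequence, extended independently if $\mathcal T$ is finite.

Letting $k\to\infty$ and then $\eta\to0$, we see that the empirical distribution of $\rho_{t_j}+4(\tau_{t_j}-1)$ converges to the law of
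$$\rho=\frac{(\zeta_3-\zeta_2)^2}{(\zeta_3-2\zeta_2+\zeta_1)^2},$$
where the $\zeta_i$ are independent standard Gaussians. The two linear combinations have variances $2$ and $6$, so $\mathbb E\log\rho=-\log3$.

Put $Y_t=2+\max\{2,(\tau_t-1)^{-1}\}$. If $r_t\le1/2$, then $Y_{t+1}=4\le Y_t$. In all cases, (25) gives $Y_{t+1}\le4+Y_t\rho_t$. Therefore,
$$\log\frac4{Y_2}\le\sum_{\substack{j\le k\\ r_{t_j}>1/2}}\log\Big(\rho_{t_j}+\frac4{Y_{t_j}}\Big).\tag{27}$$
Here $4/Y_t\le\min\{1,4(\tau_t-1)\}$. The positive part of each summand is at most
$$\log(1+g_t^2)+2\log_-|g_t-m_{t-1}|.$$
By (26), these positive parts are uniformly integrable under the empirical distributions. The right-hand side of (27), divided by $k$, thus has limit superior at most $-\log3$. The left-hand side, divided by $k$, tends to zero. This contradiction proves $\mathbb P(\mathcal A)=1$. ∎

## 4. Comparison with Prescribed Step Sizes

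Step sizes $c/t$ converge slowly when $c$ is too small for the curvature (Nemirovski et al. 2009). The following elementary extension shows that no other prescribed sequence attains the rate of Theorem 2.5 for every $\mu$.

**Proposition 4.1.** *Let $(\eta_t)\subset[0,1]$ be deterministic. Consider*
$$x_{t+1}=x_t-\eta_t(\mu x_t+\xi_t),\qquad x_1=1,$$
*with independent standard Gaussian noise. There is $\mu\in(0,1]$ for which $\mathbb E|x_t|$ is not $O(t^{-1/2})$.*

*Proof.* Suppose the rate holds for $\mu=1$. The iterates are Gaussian, so their variances satisfy $s_t\le C/t$. Also,
$$s_{t+1}\ge s_t-2\eta_ts_t+\eta_t^2.$$
For $E=\sum_{j=t}^{2t-1}\eta_j$, summation gives
$$E^2/t\le\sum_{j=t}^{2t-1}\eta_j^2\le C(1+2E)/t.$$
Thus $E$ is bounded, and $\sum_{j<t}\eta_j\le C'\log(2t)$. For $\mu\le1/2$, it follows that
$$\mathbb Ex_t=\prod_{j<t}(1-\mu\eta_j)\ge(2t)^{-2C'\mu}.$$
This is not $O(t^{-1/2})$ when $\mu$ is small. ∎

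By Theorem 2.5, a single configuration of vSGD, with $h=1$ and a fixed floor, achieves $\mathbb E|x_t|=O(t^{-1/2})$ on all of these problems.

## 5. Conclusion

The memory rule of vSGD anneals the step sizes at order $1/t$ on the Gaussian model for which it was designed. On other quadratics it can collapse permanently. A constant floor prevents collapse and gives the same order of convergence on smooth Polyak–Łojasiewicz objectives, while altering only finitely many updates.

The dependence on $\mu$ and $B_0$, and the exponent $1/8$ for general smooth objectives, have not been optimized. The analysis does not cover noise whose variance depends on the iterate, strongly skewed noise, or curvature estimates that change during the run.
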